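# How Many Hypotheses Does the α(1−ρ) Bound on FWER Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equicorrelated normal statistics, the familywise error rate (FWER) of Bonferroni's method is at most $\alpha(1-\rho)$ in the limit of many hypotheses. Simulations have suggested that $10^4$ hypotheses suffice when $\alpha\ge0.01$. We show that, as $\alpha\to0$, the bound becomes valid for all $\rho$ bounded away from 1 at the sharp threshold
$$n\sim2\sqrt{\pi\alpha}\,\exp\Big(\frac1{e\alpha}+\frac e3-1\Big).$$
At $\alpha=0.01$ it still fails for $6\times10^{14}$ hypotheses. Above the same threshold it holds for arbitrary correlation matrices, with $\rho$ the average correlation. If $\rho$ is the largest row average, then $\log n$ has to be of order $\alpha^{-2}$. We also find the asymptotically best bounds that are linear in the correlation. The main tool is a non-asymptotic inequality which shows that one-factor models are least favourable up to an explicit error.

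*MSC:* Primary 62J15; secondary 60E15, 60G70.

*Keywords:* Familywise error rate, Bonferroni method, average correlation, least favourable dependence.

## 1. Introduction

Test statistics in genomics, imaging and clinical trials are often positively correlated. Bonferroni's method remains valid for them, but it uses only part of the nominal level $\alpha$. The full correlation matrix is seldom known, so one would like to infer the unused part from a simple summary of the correlations.

For equicorrelated normal statistics, Das and Bhandari [1] gave the asymptotic bound $\alpha(1-\rho)$ on the FWER. Dey and Bhandari [4] showed that the FWER in fact tends to zero for each fixed $\rho>0$. Cut-offs adapted to this model were later proposed in [2, 5]. Dey [3] turned to a finite number $n$ of hypotheses. He observed that the $\alpha(1-\rho)$ bound fails for moderate $n$, and inferred from simulations that it holds once $n\ge10^4$ and $\alpha\ge0.01$. For smaller problems he derived bounds with a smaller multiple of $\rho$. He extended these to general correlation matrices through the largest row average of the correlations.

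This article asks where the $\alpha(1-\rho)$ bound really begins to hold, and what multiple of the correlation can be subtracted before that point. Limits at fixed $\rho$ cannot answer this, because the last correlation to violate the bound is of order $1/\log n$. We find that the required number of hypotheses is exponential in $1/\alpha$, and we determine it with its leading constant. No matrix with a given average correlation raises this threshold. With the largest row average, the required number is exponential in $1/\alpha^2$.

The bounds in [3] use pairwise intersections, and at these small correlations they miss the true gain by a factor of order $n$. We use a comparison with one-factor models instead. The closest comparison known to us is due to Mulgund [8, 9]. He proved that, among all correlation matrices, the regular simplex gives the stochastically largest Gaussian maximum. That result gives no discount for positive correlation. Ours finds the worst case, up to a small error, when the correlations with one variable are prescribed.

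Section 2 fixes the notation and recalls earlier results. Sections 3 and 4 treat equicorrelated and general matrices, respectively. Section 5 gives numerical values and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Let $n\ge2$, and let $X_1,\dots,X_n$ be jointly normal with means $\mu_i$, unit variances and correlation matrix $R=(\rho_{ij})$. The matrix may be singular and may have negative entries. Write $\phi$ and $\Phi$ for the standard normal density and c.d.f., and $\bar\Phi=1-\Phi$. Put
$$p=\frac\alpha n,\qquad x=\Phi^{-1}(1-p),\qquad m=\frac{\phi(x)}{\bar\Phi(x)}.$$
Bonferroni's method rejects $H_{0i}:\mu_i=0$ when $X_i>x$. We work under the global null, so that
$$FWER(n,\alpha,R)=\mathbb P\big(\max_iX_i>x\big).$$
An upper bound on this quantity also bounds the FWER under any configuration of true and false nulls. We write $FWER(n,\alpha,\rho)$ when $\rho_{ij}=\rho$ for all $i\ne j$. The average correlation and the largest row average are
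$$\bar\rho=\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij},\qquad \bar\rho_*=\max_i\frac1{n-1}\sum_{j\ne i}\rho_{ij}.$$

The quantity $m$ increases with $n$. The classical estimates of Mills' ratio give $x<m<x+1/x$ for $x>0$, and $m^2=x^2+2+O(x^{-2})$. Hence, as $\alpha\to0$, uniformly in $n$,
$$m^2\sim2\log(n/\alpha),\qquad n\sim\sqrt{2\pi}\,\alpha m\,e^{m^2/2-1}.\tag{2.1}$$

The following results are known. We do not use them in the proofs.

**Theorem 2.1** ([1, 4]). *For fixed $\alpha\in(0,1)$ and $\rho\in[0,1]$, we have $\limsup_nFWER(n,\alpha,\rho)\le\alpha(1-\rho)$. If $\rho>0$, the limit is zero.*

**Theorem 2.2** ([3], from the inequality of Kounias [6]). *Suppose $R$ has non-negative entries and row $i^*$ attains $\bar\rho_*$. Then*
$$FWER(n,\alpha,R)\le\alpha-\sum_{j\ne i^*}\mathbb P(X_{i^*}>x,\ X_j>x).$$

Table 1 summarizes our results. Here and below, $L=\log(n/\alpha)$.

*Table 1. Bounds of the form $\alpha(1-\kappa\cdot\text{correlation})$ as $\alpha\to0$*

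| Correlation summary | $\log n$ needed for $\kappa=1$ | Best $\kappa$ for $n\ge\alpha^{-2}$ | Theorems |
|---|---|---|---|
| Common value $\rho$ | $1/(e\alpha)$ | $\min\{1,e\alpha L\}$ | 3.2, 4.4 |
| Average $\bar\rho$ | $1/(e\alpha)$ | $\min\{1,e\alpha L\}$ | 4.2, 4.4 |
| Largest row average $\bar\rho_*$ | $1/\{e\alpha^2(1-\bar\rho_*)^2\}$ | $\min\{1,\alpha\sqrt{eL}\}$ | 4.3, 4.4 |

## 3. Bounds on FWER in the Equicorrelated Setup

We begin with an elementary non-asymptotic lower bound.

**Theorem 3.1.** *If $x\ge1$ and $0\le\rho\le1/2$, then*
$$FWER(n,\alpha,\rho)\ge\alpha-\frac{\alpha^2}2e^{\rho m^2}.$$
*In particular, if $x\ge1$ and $m^2<2/(e\alpha)$, then $FWER(n,\alpha,\rho)>\alpha(1-\rho)$ at $\rho=m^{-2}$.*

The scale $\rho\asymp1/\log n$ is the one at which Mittal and Ylvisaker [7] found a mixed limit law for Gaussian maxima. At $\rho=s/m^2$, the unused fraction of the level is about $\alpha e^s/2$, whereas the $\alpha(1-\rho)$ bound asks for $s/m^2$. The constant $e$ in the threshold is the minimum of $e^s/s$. Define
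$$N(\alpha)=2\sqrt{\pi\alpha}\,\exp\Big(\frac1{e\alpha}+\frac e3-1\Big).$$

**Theorem 3.2.** *Fix $r,\varepsilon\in(0,1)$. The following hold for all sufficiently small $\alpha$.*

*(a) If $n\le(1-\varepsilon)N(\alpha)$, then $FWER(n,\alpha,\rho)>\alpha(1-\rho)$ at $\rho=m^{-2}<r$.*

*(b) If $n\ge(1+\varepsilon)N(\alpha)$, then $FWER(n,\alpha,\rho)\le\alpha(1-\rho)$ for every $\rho\in[0,r]$.*

A neighbourhood of $\rho=1$ has to be excluded, since $FWER(n,\alpha,1)=\alpha/n>0$.

## 4. Bounds on FWER in the General Setup

For $|a|<1$, put
$$q_a(z)=\bar\Phi\Big(\frac{x-az}{\sqrt{1-a^2}}\Big),$$
and for $|a|=1$ put $q_a(z)=\mathbf 1\{az>x\}$. Given $\mathbf a=(a_1,\dots,a_n)\in[-1,1]^n$, define
$$\Lambda(z)=\sum_{j=1}^nq_{a_j}(z),\qquad F(\mathbf a)=\int\big(1-e^{-\Lambda(z)}\big)\phi(z)\,dz.$$
Let $R_{\mathbf a}$ be the one-factor correlation matrix with loadings $a_j$. Its off-diagonal entries are $a_ia_j$.

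**Theorem 4.1.** *Let $x\ge2$ and let $R$ be arbitrary. Let $Z$ be a standard normal variable that is jointly normal with $X_1,\dots,X_n$, and put $a_j=\operatorname{Corr}(X_j,Z)$. Then*
$$FWER(n,\alpha,R)\le F(\mathbf a)+\eta\le FWER(n,\alpha,R_{\mathbf a})+\eta,\qquad \eta=\Big(8+\frac{x^2}5\Big)e^{-x^2/2}.$$

Note that $\eta/\alpha=O(x^3/n)$. If $Z=X_i$, then $R_{\mathbf a}$ and $R$ have the same $i$-th row. Thus Theorem 4.1 uses the same information as Theorem 2.2, and it is optimal to within $\eta$.

**Corollary 4.1.** *Let $x\ge2$. The largest FWER among correlation matrices with a prescribed row $\mathbf a$ lies in $[F(\mathbf a),F(\mathbf a)+\eta]$.*

Taking $Z$ to be the standardized sum of the statistics leads to our main result.

**Theorem 4.2.** *Fix $r,\varepsilon\in(0,1)$. For all sufficiently small $\alpha$, all $n\ge(1+\varepsilon)N(\alpha)$ and all correlation matrices $R$ with $\bar\rho\le r$,*
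$$FWER(n,\alpha,R)\le\alpha(1-\bar\rho).$$

By Theorem 3.2(a), this threshold is sharp, including its constant. The largest row average behaves very differently.

**Theorem 4.3.** *Fix $r\in(0,1)$, and put $\beta=\alpha(1-r)$ and*
$$N_*(\beta)=\exp\Big\{\frac1{e\beta^2}+\Big(\frac23-\frac1{\sqrt e}\Big)\frac1\beta\Big\}.$$
*There are constants $c_1,c_2>0$, depending only on $r$, such that the following hold for all sufficiently small $\alpha$.*

*(a) If $n\le c_1N_*(\beta)$, then some $R$ with non-negative entries and $\bar\rho_*\ge r$ has $FWER(n,\alpha,R)>\alpha(1-r)$.*

*(b) If $n\ge c_2N_*(\beta)$, then every $R$ with $\bar\rho_*\ge r$ has $FWER(n,\alpha,R)\le\alpha(1-r)$.*

In the example that attains this threshold, a fraction of about $r$ of the statistics coincide. The others have a small common loading on the repeated statistic.

Below these thresholds, one may still subtract a smaller multiple of the correlation. Let $\kappa_{\rm eq}$ be the largest $\kappa$ such that $FWER(n,\alpha,\rho)\le\alpha(1-\kappa\rho)$ for all $\rho\in(0,1]$. Define $\kappa_{\rm av}$ in the same way with $\bar\rho$, over all $R$ with $\bar\rho>0$. Define $\kappa_{\rm row}$ with $\bar\rho_*$, over all $R$ with $\bar\rho_*>0$.

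**Theorem 4.4.** *As $\alpha\to0$, uniformly in $n\ge\alpha^{-2}$,*
$$\kappa_{\rm eq}\sim\kappa_{\rm av}\sim\min\{1,e\alpha L\},\qquad \kappa_{\rm row}\sim\min\{1,\alpha\sqrt{eL}\}.$$
*The same holds if only matrices with non-negative entries are allowed.*

For comparison, consider Theorem 2.2 at the common correlation $\rho=m^{-2}$. By Lemma A.1 below, it subtracts at most $e\alpha^2/n$ from $\alpha$. A coefficient that it certifies for all $\rho$ is therefore at most $e\alpha m^2/n\sim2e\alpha L/n$. Below the threshold, $\kappa_{\rm av}$ is larger than this by a factor of about $n/2$.

## 5. Numerical Illustration

No simulation is used here. Take $(n,\alpha,\rho)=(10^4,0.01,0.1)$. Then $x<4.76$ and $m^2<24.8$, so Theorem 3.1 gives
$$FWER(10^4,0.01,0.1)>0.0094>0.009=\alpha(1-\rho).$$
Table 1 in the arXiv version of [1] shows an excess at exactly this point, which the authors regarded as unimportant. The excess is real, and the empirical rule of [3] does not hold there.

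The second column of Table 2 is rigorous. It follows from Theorem 3.1 and $m<x+1/x$, using $x\le3.55$, $5.23$ and $8.45$, respectively. The third column evaluates the asymptotic threshold and is not a certified sufficient size.

*Table 2. Number of hypotheses and the $\alpha(1-\rho)$ bound*

| $\alpha$ | Bound fails at $\rho=m^{-2}$ for all $n$ up to | $N(\alpha)$ |
|---|---|---|
| 0.05 | $250$ | $1.1\times10^3$ |
| 0.025 | $2.8\times10^5$ | $1.3\times10^6$ |
| 0.01 | $6.7\times10^{14}$ | $3.1\times10^{15}$ |

Theorem 4.1 is accurate at realistic sizes. For $n=10^6$ and $\alpha=0.05$ we have $\eta<10^{-5}$. A one-dimensional integral then gives the worst-case FWER for any prescribed row to that accuracy.

## 6. Concluding Remarks

The $\alpha(1-\rho)$ bound does not depend on equicorrelation, since it holds for the average of an arbitrary correlation matrix. At small levels, however, it needs far more hypotheses than applications provide. A bound valid for all correlations must then use a smaller coefficient, as in Theorem 4.4, or more information, as in Theorem 4.1.

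Theorems 3.2 and 4.2–4.4 are asymptotic as $\alpha\to0$, and we have not made the required smallness of $\alpha$ explicit. We have also not determined the constant factor in Theorem 4.3. Another natural problem is the two-sided case. There the signs of the statistics are irrelevant, and the root mean square correlation is a more suitable summary.

## Appendix

Throughout, put
$$\delta=m^{-2},\qquad d=1-FWER/\alpha.$$
The bound $FWER\le\alpha(1-\rho)$ then reads $d\ge\rho$. In the asymptotic proofs, $\alpha\to0$ and hence $\delta\to0$. Error terms are uniform in $n$ and $R$ over the range considered, but may depend on $r$ and $\varepsilon$.

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $0\le a<1$ and $M_j=\mathbb E(q_a(Z)/p)^j$, where $Z$ is standard normal. Let $P$ be the probability that at least one of $k$ jointly normal standard variables with common correlation $a^2$ exceeds $x$. With $b=kp$,*
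$$P\ge b-\frac{b^2M_2}2,\qquad P\ge b-\frac{b^2M_2}2+\frac{b^3M_3}6-\frac{b^4M_4}{24}.\tag{A.1}$$
*Moreover:*

*(i) If $x\ge1$ and $a^2\le1/2$, then $M_2\le e^{a^2m^2}$.*

*(ii) If $a=\theta/m$ with $0\le\theta\le1$, then $M_j=e^{j(j-1)\theta^2/2}+O(\delta)$ for $j\le4$ as $\delta\to0$.*

*(iii) If $a=1/m$, then $M_2=e(1-\delta)+O(\delta^2)$.*

*Proof.* Conditioning on the common factor gives
$$P=\mathbb E[1-(1-q_a(Z))^k]\ge\mathbb E[1-e^{-kq_a(Z)}].$$
Since $M_1=1$, Taylor's theorem yields (A.1).

The number $p^2M_2$ is the probability that two of the variables both exceed $x$. By Plackett's identity [10], its derivative in the correlation is the bivariate density at $(x,x)$. Hence
$$M_2=1+m^2\int_0^{a^2}(1-v^2)^{-1/2}\exp\Big(x^2v-\frac{x^2v^2}{1+v}\Big)dv.$$
For $x\ge1$ and $v\le1/2$,
$$\frac{x^2v^2}{1+v}\ge\frac{2v^2}3\ge-\frac12\log(1-v^2).$$
The integrand is therefore at most $e^{m^2v}$, which proves (i).

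For (iii), substitute $v=\delta w$ and use $x^2\delta=1-2\delta+O(\delta^2)$. This gives
$$M_2=1+\int_0^1e^w\{1-\delta(2w+w^2)\}\,dw+O(\delta^2)=e(1-\delta)+O(\delta^2).$$

For (ii), let $t=(x-az)/\sqrt{1-a^2}$. Then $m(t-x)=\theta^2/2-\theta z+O(\delta(1+|z|))$. The function $\log\bar\Phi$ has derivative $-m$ at $x$, and its second derivative lies in $(-1,0)$ everywhere. Thus, for all real $z$,
$$\log(q_a(z)/p)=\theta z-\theta^2/2+O(\delta(1+z^2)).$$
Multiply by $j$, exponentiate and integrate against $\phi$. ∎

The first assertion of Theorem 3.1 follows from (A.1) and (i), with $k=n$ and $a=\sqrt\rho$. Since $x\ge1$ implies $m^2>2$, we may take $\rho=\delta$. Then $d\le e\alpha/2$, and this is less than $\delta$ when $m^2<2/(e\alpha)$. ∎

### A.2. Proof of Theorem 3.2

Part (b) is a special case of Theorem 4.2, which is proved below. Put
$$m_\alpha^2=\frac2{e\alpha}+1+\frac{2e}3.$$
By (2.1), $n/N(\alpha)\sim(m/m_\alpha)\exp\{(m^2-m_\alpha^2)/2\}$. So for small $\alpha$,
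$$n\le(1-\varepsilon)N(\alpha)\ \Rightarrow\ m^2\le m_\alpha^2-\varepsilon,\qquad n\ge(1+\varepsilon)N(\alpha)\ \Rightarrow\ m^2\ge m_\alpha^2+\varepsilon.\tag{A.2}$$

In view of Theorem 3.1, it remains to prove (a) when $2/(e\alpha)\le m^2\le m_\alpha^2-\varepsilon$. At $\rho=\delta$, Lemma A.1 gives
$$d\le\frac{e\alpha}2\Big(1-\delta-\frac{e^2\alpha}3+O(\alpha^2)\Big).$$
In this range $\alpha m^2=2/e+O(\alpha)$. Therefore
$$\frac d\delta\le\frac{e\alpha}2\Big(m^2-1-\frac{2e}3+O(\alpha)\Big)\le1-\frac{e\alpha}2\big(\varepsilon-O(\alpha)\big)<1.\qquad∎$$

### A.3. Proof of Theorem 4.1

We need a one-sided substitute for Šidák's inequality [12]. Let $\nu=\phi/\Phi$. The map $\sigma\mapsto\sigma+\nu(\sigma)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

This change of threshold, and the centred truncated exponential behind it, are taken from Mulgund [8]. The next lemma is a variant of his orthant estimates, and we do not claim it as new. We give a short direct proof, in the spirit of the nonsymmetric correlation inequality of Szarek and Werner [13].

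**Lemma A.2.** *Let $Y_1,\dots,Y_k$ be jointly normal with zero means and unit variances. If $t_j=\sigma_j+\nu(\sigma_j)$ for each $j$, then*
$$\mathbb P(Y_j\le t_j\text{ for all }j)\ge\prod_j\Phi(\sigma_j).$$

*Proof.* By continuity, we may assume that the covariance matrix $\Sigma$ is nonsingular. Let $f$ be the density of $Y$, let $E=\prod_j(-\infty,t_j]$, and put $w=\int_Eyf(y)\,dy$. Every entry of
$$\Sigma^{-1}w=-\int_E\nabla f(y)\,dy$$
is negative. Since $w^{\mathsf T}\Sigma^{-1}w\ge0$, some entry of $w$ is non-positive. Relabel so that $w_k\le0$, and write $t=t_k$.

Let $g(z)=\mathbb P(Y_j\le t_j\text{ for }j<k\mid Y_k=z)$, with $g=1$ if $k=1$. This function is positive and continuous. It is log-concave because marginals of log-concave functions are log-concave [11].

Choose $g_0(z)=ce^{\gamma z}$ so that $g_0\phi$ and $g\phi$ have the same mass and the same first moment on $(-\infty,t]$. This is possible because the mean of $\mathcal N(\gamma,1)$ conditioned on that half-line is $\gamma-\nu(t-\gamma)$, which increases from $-\infty$ to $t$ with $\gamma$. That mean vanishes at $\gamma=t-\sigma_k$. Hence $w_k\le0$ implies $\gamma\le t-\sigma_k$.

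We claim that $g\le g_0$ on $[t,\infty)$. Since $\log(g/g_0)$ is concave, the set $\{g>g_0\}$ is an open interval. Suppose that it meets $[t,\infty)$, and let $z_0$ be its left endpoint.

- If $z_0=-\infty$, the masses on $(-\infty,t]$ differ.
- If $-\infty<z_0<t$, then $\int_{-\infty}^t(z-z_0)(g-g_0)\phi\,dz>0$, contrary to the choice of $g_0$.
- If $z_0\ge t$, equality of the masses forces $g=g_0$ on $(-\infty,t]$. Concavity then gives $g\le g_0$ everywhere.

Each case is contradictory, so the claim holds. Consequently,
$$\mathbb P(Y_k\le t\mid Y_j\le t_j\text{ for }j<k)\ge\frac{\int_{-\infty}^tg_0\phi}{\int_{\mathbb R}g_0\phi}=\Phi(t-\gamma)\ge\Phi(\sigma_k).$$
The lemma follows by induction on $k$. ∎

**Lemma A.3.** *If $t=\sigma+\nu(\sigma)\ge2$, then $-\log\Phi(\sigma)\le\{1+2t\phi(t)\}\bar\Phi(t)$.*

*Proof.* Since $\nu(1.9)<0.068$, we have $\sigma>1.9$. Both $\nu(\sigma)$ and $\sigma\nu(\sigma)$ decrease for $\sigma\ge1$, so $t\nu(\sigma)<0.134$. Hence
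$$\nu(\sigma)\le\frac{e^{t\nu(\sigma)}\phi(t)}{\Phi(1.9)}\le1.18\,\phi(t).$$
With $q=\bar\Phi(t)$, it follows that
$$-\log\Phi(\sigma)=-\log(1-q)+\int_\sigma^t\nu\le q+q^2+\nu(\sigma)^2\le q+q^2+1.4\,\phi(t)^2.$$
To finish, use $q\le t\phi(t)/4$ and $\phi(t)\le(t+1/t)q\le1.25\,tq$. ∎

We now prove the theorem. Condition on $Z=z$ with $z^2\le x^2-4$, and put $\tau=\sqrt{x^2-z^2}\ge2$. A statistic with $|a_j|=1$ cannot exceed $x$. Each of the others has standardized threshold $t_j=(x-a_jz)/\sqrt{1-a_j^2}$. We have $t_j\ge\tau$, because
$$(x-az)^2-(1-a^2)(x^2-z^2)=(z-ax)^2.$$
The function $t\phi(t)$ decreases for $t\ge1$. Lemmas A.2 and A.3, together with $\Lambda e^{-\Lambda}\le1/e$, therefore give
$$\mathbb P\big(\max_jX_j\le x\mid Z=z\big)\ge e^{-\{1+2\tau\phi(\tau)\}\Lambda(z)}\ge e^{-\Lambda(z)}-\frac{2\tau\phi(\tau)}e.$$

Now integrate over $z$, using
$$\phi(\tau)\phi(z)=\frac{e^{-x^2/2}}{2\pi},\qquad\int_{-x}^x\tau\,dz=\frac{\pi x^2}2,\qquad\mathbb P(Z^2>x^2-4)\le e^{2-x^2/2}.$$
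We obtain
$$FWER(n,\alpha,R)\le F(\mathbf a)+\Big(e^2+\frac{x^2}{2e}\Big)e^{-x^2/2}\le F(\mathbf a)+\eta.$$
Under $R_{\mathbf a}$, the statistics are independent given the factor. So
$$FWER(n,\alpha,R_{\mathbf a})=\mathbb E\Big[1-\prod_j(1-q_{a_j}(Z))\Big]\ge F(\mathbf a).\qquad∎$$

### A.4. Proof of Theorem 4.2

If $n\ge\alpha^{-2}$, then $\eta=o(\alpha^2)$. Since $\mathbb E\Lambda(Z)=\alpha$, Jensen's inequality gives $F(\mathbf a)\le1-e^{-\alpha}$. Thus, for small $\alpha$, all $n\ge\alpha^{-2}$ and every $R$,
$$d\ge\alpha/3.\tag{A.3}$$

For a finer bound we linearize $F$ at a lognormal intensity. Given $\beta,\theta>0$, put $s=\theta^2$ and
$$\lambda=\beta e^{\theta Z-s/2},\qquad h(a)=\frac{\mathbb E[(1-e^{-\lambda})q_a(Z)]}p,\qquad G=\mathbb E[1-(1+\lambda)e^{-\lambda}].$$
Concavity gives $1-e^{-\Lambda}\le1-e^{-\lambda}+e^{-\lambda}(\Lambda-\lambda)$. Taking expectations and applying Theorem 4.1, we get
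$$d\ge\frac1n\sum_jh(a_j)-\frac{G+\eta}\alpha.\tag{A.4}$$
Since $1-(1+\lambda)e^{-\lambda}=\int_0^\lambda te^{-t}dt$, we have, for bounded $\theta$,
$$G\le\frac{\beta^2e^s}2,\qquad G=\frac{\beta^2e^s}2-\frac{\beta^3e^{3s}}3+O(\beta^4).\tag{A.5}$$
Any affine lower bound on $h$ turns (A.4) into a bound in terms of $\bar a=n^{-1}\sum_ja_j$. The next lemma supplies such lower bounds.

**Lemma A.4.** *Fix $K\ge1$. There are $T,c>0$ with the following property. Let $\beta,\delta\le c$ and $0<\theta\le K$. For $a\in[-1,1]$, put $y=\theta ma$. Then:*

*(i) $h(a)\ge\min\{\beta y^3,\ 1-\beta^3\}$ whenever $y\ge T$.*

*(ii) $h(a)\ge\min\{\beta(A+B(y-s)),\ 1-\beta^3\}$ for every $a$. Here $A$ and $B$ do not depend on $a$, are continuous in $\theta$, and satisfy*
$$A=e^s\Big(1-\frac{\delta s^2}2\Big)-\frac{\beta e^{3s}}2+O(\beta\delta),\qquad B=e^s-\beta e^{3s}+O(\delta).$$
*The implied constants depend only on $K$.*

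*Proof.* Let $\xi$ be a standard normal variable conditioned to exceed $x$, and let $W$ be an independent standard normal variable. The density of $a\xi+\sqrt{1-a^2}\,W$ is $q_a\phi/p$. Hence
$$h(a)=\mathbb E\big[1-\exp(-\beta e^{y+U})\big],\qquad U=\theta a(\xi-m)+\theta\sqrt{1-a^2}\,W-\frac s2.$$
We have $\mathbb E\xi=m$, and $\xi-x$ is stochastically smaller than an exponential variable of mean $1/x$. For small $\delta$, it follows that $1\le\mathbb Ee^{t(\xi-m)}\le1+C\delta$ for $|t|\le2K$. Therefore
$$\mathbb Ee^U\ge e^{-sa^2/2}\ge1-\frac{\delta y^2}2,\qquad\mathbb Ee^{2U}\le(1+C\delta)e^s,\qquad\mathbb Ee^{-U}\le C_1,$$
where $C$ and $C_1$ depend only on $K$. Choose $T\ge\max\{2,K^2\}$ so that
$$e^y\ge2C_1y^3\quad\text{and}\quad y^3\ge2e^{K^2}(1+y)\qquad\text{for all }y\ge T.$$

(i) For $t>0$ we have $1-e^{-t}\ge1/(1+t^{-1})$, and the right side is convex in $t^{-1}$. By Jensen's inequality,
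$$h(a)\ge\frac{\beta e^y}{\beta e^y+C_1}.$$
Let $\beta$ be small. If $y\ge5\log(1/\beta)$, this is at least $1-\beta^3$. If $T\le y\le5\log(1/\beta)$, it is at least $\frac12\min\{1,\beta e^y/C_1\}\ge\beta y^3$.

(ii) The inequality $1-e^{-t}\ge t-t^2/2$ gives $h(a)\ge\beta f(y)$, where
$$f(y)=e^y\Big(1-\frac{\delta y^2}2\Big)-\frac\beta2(1+C\delta)e^{2y+s}.$$
Put $A=f(s)$ and $B=f'(s)$. These have the stated expansions. For small $c$, both lie within $1/4$ of $e^s$, and $f$ is convex on $[-T,T]$. So $f$ lies above its tangent $A+B(y-s)$ on that interval. For $y\le-T$ the tangent is negative, while $h\ge0$. For $y\ge T$ the tangent is at most $y^3$, and (i) applies. ∎

Theorem 4.2 is immediate when $\bar\rho\le0$, so assume $\bar\rho>0$. Let $Z$ be the standardized sum of the $X_j$. Then $\bar a>0$ and
$$\bar a^2=\frac{\operatorname{Var}(\sum_jX_j)}{n^2}=\bar\rho+\frac{1-\bar\rho}n\ge\bar\rho.$$

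We first derive estimates that hold for all $n\ge\alpha^{-2}$, since they are also needed for Theorem 4.4. Put $\kappa=\min\{1,e\alpha m^2/2\}$. Let $T$ be the constant of Lemma A.4 for $K=1$, and let $K_0=\max\{8,2T\}$.

*Case 1: $\bar a^2\le\alpha/3$.* Here $d\ge\bar a^2$ by (A.3).

*Case 2: $\bar a^2>\alpha/3$ and $m\bar a\le K_0$.* Then $\alpha m^2\le3K_0^2$. Apply Lemma A.4(ii) with $K=K_0$, $\beta=\alpha$ and $\theta=m\bar a$. The affine term is $O(\alpha m)=o(1)$ on $[-1,1]$, so it attains the minimum. The average of the numbers $\theta ma_j$ is $s$, so (A.4) gives $d\ge\alpha A-(G+\eta)/\alpha$. Using (A.5) and $\bar a^2=\delta s$, we obtain
$$\frac d{\bar a^2}\ge\frac{\alpha m^2}2\cdot\frac{e^s}s\Big(1-\delta s^2-\frac{\alpha e^{2s}}3-O\big(\alpha\delta+\alpha^2+\eta/\alpha^2\big)\Big).\tag{A.6}$$

*Case 3: $\bar a^2>\alpha/3$ and $m\bar a>K_0$.* Take $\beta=\alpha$ and $\theta=\min\{1,2K_0/(m\sqrt\alpha)\}$. Then $\bar y:=\theta m\bar a\ge K_0$ and $\alpha\theta^2m^2\ge\kappa/2$. Consider the increasing affine function
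$$\ell(a)=(\kappa\bar a^2+2\alpha)\Big(\frac{2a}{\bar a}-1\Big).$$
If $\ell(a)>0$, then $y>\bar y/2\ge\max\{4,T\}$. Since $2t-1\le t^2$, we then have
$$\ell(a)\le\kappa a^2+\frac{2\alpha y^2}{\bar y^2}\le3\alpha y^2\le\alpha y^3.$$
Lemma A.4(i) and $h\ge0$ give the first inequality below, and $\bar a^2>\alpha/3$ gives the second:
$$h\ge\min\{\ell,1-\alpha^3\}\ \text{ on }[-1,1],\qquad\ell(1)\le1-(1-\bar a)^2+7\sqrt\alpha.\tag{A.7}$$
Also $(G+\eta)/\alpha\le3\alpha/2$ for small $\alpha$, by (A.5).

Now assume the hypotheses of Theorem 4.2. By (A.2), $m^2\ge m_\alpha^2+\varepsilon$. Hence, for small $\alpha$, we have $n\ge\alpha^{-2}$, $\kappa=1$, $\delta=O(\alpha)$, $\eta=O(\alpha^4)$ and $\bar a^2\le(1+r)/2$. It suffices to show $d\ge\bar a^2$ in Cases 2 and 3.

In Case 3, (A.7) gives $h\ge\ell$ on $[-1,1]$. Then (A.4) gives $d\ge\ell(\bar a)-3\alpha/2>\bar a^2$.

In Case 2, first suppose that $|s-1|\ge\alpha^{1/3}$. Then $e^s/s\ge e(1+\alpha^{2/3}/3)$, while the bracket in (A.6) is $1-O(\alpha)$. Since $e\alpha m^2/2\ge1$, the right side of (A.6) exceeds 1.

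If instead $|s-1|<\alpha^{1/3}$, use $e^s/s\ge e$ and $\alpha m^2=O(1)$ to get
$$\frac d{\bar a^2}\ge\frac{e\alpha}2\Big\{m^2\Big(1-\frac{e^2\alpha}3\Big)-1-o(1)\Big\}\ge1+\frac{e\alpha}2\big(\varepsilon-o(1)\big)>1.\qquad∎$$

### A.5. Proof of Theorem 4.3

Let $Z=X_{i^*}$, where row $i^*$ attains $\bar\rho_*$. Then $\bar a\ge\bar\rho_*$. For any small $\beta$ and $0<\theta\le1$, write the affine term in Lemma A.4(ii) as $u+va$, where
$$u=\beta(A-Bs)=\beta e^s(1-s)+\beta^2e^{3s}\big(s-\tfrac12\big)+O(\beta\delta),\qquad v=\beta B\theta m>0.\tag{A.8}$$
If $u+v\le1$, then $h(a)\ge u+va-\beta^3$ on $[-1,1]$. In that case (A.4) gives
$$d\ge u+v\bar\rho_*-\frac{G+\eta}\alpha-\beta^3.\tag{A.9}$$
The sum $u+v$ is continuous in $\theta$ and is less than 1 for $\theta$ near zero. So if $u+v\ge1$ at some $\theta_0$, then $u+v=1$ at some $\theta\in(0,\theta_0]$.

Now take $\beta=\alpha(1-r)$ and put
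$$m_*=\frac{\sqrt{2/e}}\beta\Big\{1+\Big(\frac e3-\frac{\sqrt e}2\Big)\beta\Big\}.$$
For fixed $C$ we have $(m_*\pm C\beta)^2/2=\log N_*(\beta)+O(1)$. Also $\alpha m_*$ is bounded away from $0$ and $\infty$. By (2.1), it is enough to find $C$ such that the conclusion of (b) holds when $m\ge m_*+C\beta$, and that of (a) holds when $m\le m_*-C\beta$.

*Part (b).* Here $\delta=O(\beta^2)$ and $\eta/\alpha=O(\beta^3)$. Let
$$s_0=\frac12+\frac{e\beta}3-C_0\beta^2,$$
with $C_0$ to be chosen. At $\theta_0=\sqrt{s_0}$, (A.8) gives
$$u=\frac{\sqrt e}2\beta+O(\beta^2),\qquad v=\beta m\sqrt{e/2}\,\Big(1-\frac{e\beta}3+O(\beta^2)\Big).$$
If $C$ is large in terms of $C_0$, then $m\ge m_*+C\beta$ implies $u+v\ge1$ at $\theta_0$. Choose $\theta\le\theta_0$ with $u+v=1$. By (A.9), (A.8) and (A.5),
$$d-r\ge(1-r)\Big(u-\frac G\beta\Big)-O(\beta^3)=(1-r)\beta e^s\Big[\frac12-s+\beta e^{2s}\Big(s-\frac16\Big)\Big]-O(\beta^3).$$
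For small $\beta$, the bracket decreases in $s\in[0,1]$. Its value at $s_0$ is $C_0\beta^2+O(\beta^2)$. The constants in these last two error terms do not depend on $C_0$ or $C$ once $\beta$ is small. Choosing $C_0$ large, and then $C$, gives $d\ge r$.

*Part (a).* First suppose that $n<m^3$, and take the equicorrelated matrix with $\rho=r$. We have
$$\mathbb P(X_1>x,X_2>x)\le\mathbb P(X_1+X_2>2x)\le e^{-x^2/(1+r)}.$$
The second Bonferroni inequality gives
$$d\le\frac n{2p}e^{-x^2/(1+r)}=O\big(m^4e^{x^2/2-x^2/(1+r)}\big)=o(1),$$
so $d<r$.

Now suppose that $n\ge m^3$. Put $a=1/(\sqrt2\,m)$, which is less than $r$ for small $\alpha$, and let
$$k=\Big\lfloor\frac{(n-1)(1-r)}{1-a}\Big\rfloor\le n-1.$$
Take the one-factor matrix with $k$ loadings equal to $a$ and the rest equal to 1. A row with loading 1 has average $1-k(1-a)/(n-1)\ge r$.

Apply Lemma A.1 to the $k$ statistics with loading $a$. Here $\theta^2=1/2$, $\delta=2a^2$ and $b=\beta(1-O(a^3))/(1-a)$. For some constant $C_2$ this gives
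$$(1-a)\Big(\frac{FWER}\beta-1\Big)\ge Q(a):=a-\frac{\sqrt e}2\beta(1+a)+\frac{e^{3/2}}6\beta^2-C_2(a^3+\beta^3).$$
The function $Q$ increases on a fixed neighbourhood of zero, which contains $a$ when $\alpha$ is small. The assumption $m\le m_*-C\beta$ implies
$$a\ge a_1:=\frac{\sqrt e}2\beta+\Big(\frac e4-\frac{e^{3/2}}6\Big)\beta^2+\frac C2\beta^3.$$
In $Q(a_1)$ the terms of orders $\beta$ and $\beta^2$ cancel. What remains is $(C/2-O(1))\beta^3$, where the $O(1)$ term is bounded independently of $C$ once $\beta$ is small. For large $C$ we conclude that $FWER>\beta=\alpha(1-r)$. ∎

### A.6. Proof of Theorem 4.4

By (2.1), we may replace $L$ by $m^2/2$. Put
$$\kappa=\min\{1,e\alpha m^2/2\},\qquad\kappa'=\min\{1,\alpha m\sqrt{e/2}\}.$$

*Upper bounds.* The matrix of ones has $d=1-1/n$, so all three coefficients are at most 1. Theorem 3.1 at $\rho=\delta$ gives $\kappa_{\rm av}\le\kappa_{\rm eq}\le e\alpha m^2/2$.

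For $\kappa_{\rm row}$, take the one-factor matrix with one loading equal to 1 and the others equal to $a=1/(\sqrt2\,m)$. Then $\bar\rho_*\ge a$, and Lemma A.1 gives $d\le1/n+\alpha\sqrt e/2$. Since $1/n\le\alpha^2$, it follows that $\kappa_{\rm row}\le(1+o(1))\alpha m\sqrt{e/2}$. All of these matrices have non-negative entries.

*Lower bound for $\kappa_{\rm av}$.* We show that $d\ge(1-o(1))\kappa\bar a^2$ in the three cases of Section A.4. This is immediate in Case 1. In Case 2 it follows from (A.6) and $e^s/s\ge e$. In Case 3, (A.7) and $h\ge0$ give $h\ge\gamma\ell$ on $[-1,1]$, where $\gamma=(1-\alpha^3)/(1+7\sqrt\alpha)\to1$. Then (A.4) gives
$$d\ge\gamma(\kappa\bar a^2+2\alpha)-\frac{3\alpha}2\ge\gamma\kappa\bar a^2.$$
Since $\bar a^2\ge\bar\rho$, we obtain $\kappa_{\rm eq}\ge\kappa_{\rm av}\ge(1-o(1))\kappa$.

*Lower bound for $\kappa_{\rm row}$.* By (A.3), we may assume that $\kappa'\bar\rho_*>\alpha/3$. Use (A.9) with $\beta=\alpha$. Take $s=1/2$ if this gives $u+v\le1$, and otherwise take a smaller $s$ with $u+v=1$. In either case, (A.8) and (A.5) give
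$$v\ge(1-o(1))\kappa',\qquad u-\frac G\alpha\ge\alpha e^s\Big(\frac12-s\Big)-o(\alpha)\ge-o(\alpha).$$
Since $\eta=o(\alpha^2)$, we conclude that
$$d\ge(1-o(1))\kappa'\bar\rho_*-o(\alpha)=(1-o(1))\kappa'\bar\rho_*.\qquad∎$$
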